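# Approximating the Koopman Operator from Noisy Snapshots: A Sharp Smoothness Threshold for Random Dictionaries

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how fast a matrix representation of the Koopman operator can be learned from $N$ independent snapshot pairs. The initial conditions have an unknown density on a box, bounded above and below. Both snapshots carry additive noise with a fixed, known law. Suppose the dynamics lie in the span of a dictionary made of the affine functions and of Gaussian random functions of $n$ variables with Fourier coefficients of size $e^{-|\omega|^{1/s}}$. These functions are not analytic when $s>1$. If $1\le s<1+1/n$, then almost surely an estimator related to total least squares converges at a polynomial rate, with an exponent independent of the noise. If $s>1+1/n$, the noise is Gaussian, and the nonlinear part of the dynamics has rank one, then almost surely no estimator has a polynomial rate. This remains true when the dictionary is Koopman invariant and only a scalar offset in the dynamics is unknown. We also show that the same method recovers every analytic map, without a parametric model, at rate $N^{-1/4+\epsilon}$ for all $N$ outside a sparse exceptional set, and that exceptional sample sizes do occur.**

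## I. INTRODUCTION

Extended dynamic mode decomposition (EDMD) approximates the Koopman operator by passing snapshots through a dictionary of nonlinear functions and fitting a linear relation. Measurement noise biases this fit, and the bias depends on the unobserved states. Haseli and Cortés [1] posed the problem of recovering the Koopman matrix for a general dictionary and an arbitrary known noise law. Their weighted total least squares (TLS) method uses biases and covariances evaluated at the true states, which must be approximated in practice [1, Remark 4.7].

This leaves a basic question: for which dictionaries does accuracy $\delta$ require only polynomially many snapshots in $1/\delta$? Under Gaussian noise, the standard deconvolution bounds are slower than every power of $N$ even for general analytic functions. We show that polynomial rates nevertheless extend beyond analyticity, and we locate the point at which they stop for a natural family of random dictionaries.

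*Literature Review.* EDMD was introduced in [2], and its noise-free convergence is studied in [3]. TLS corrections for linear observables appear in [4], [5]. The works [6], [7] treat noisy observables using time delays or repeated evaluations.

Statistically, our problem is nonlinear errors-in-variables regression. Under Gaussian noise, minimax rates over classes of finite smoothness are logarithmic [8]. For parametric models, Butucea and Taupin [9] obtain the rate $N^{-1/2}$ when a weighted version of the regression function is smoother than the noise density. With Gaussian noise and Fourier decay $e^{-|\omega|^{1/s}}$, their general bound is of order $\exp(-c(\log N)^{1/(2s)})$. They ask whether $N^{-1/2}$ is always attainable. Unlike them, and as in [1], we know the law of the output noise as well.

We build on several earlier ideas. Debiased moment matrices are used for algebraic hypersurfaces in [10], inverse moment matrices for recovering graphs in [11], and approximate moment conditions in [12]. Pluripolarity of quasianalytic and Gevrey graphs is studied in [13], [14], while [15] constructs a smooth curve that is not pluripolar. Our use of $L^2$ estimates to lower multiplicities follows Bombieri [16] and Demailly [17]. The lower bounds use moment matching, as in [18]. The pigeonhole argument of Section VII resembles the entropy decrement argument of [19].

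*Statement of Contributions:* Our main result, Theorem 4.2, identifies $s=1+1/n$ as the threshold for polynomial rates with random dictionaries. Its positive part holds for every known noise law. Its negative part holds for Gaussian noise and rank-one nonlinearities, and answers the question of [9] in the negative. Both parts follow from one estimate on how small a polynomial can be near a random graph. For analytic maps, Theorem 4.3 removes both the randomness and the parametric model, at the cost of a sparse set of sample sizes. Proposition 4.4 shows that this cost cannot be eliminated. The results are asymptotic, and we make no claim of computational efficiency.

*Notation.* We write $|\cdot|$ for the maximum norm of a vector or the order of a multi-index, and $\mathbb D_R^d$ for the polydisc $\{z\in\mathbb C^d:|z|<R\}$. On a cube $[-1,1]^n$, $\lambda$ is the uniform probability measure and $\|\cdot\|_p$ is the $L^p(\lambda)$ norm. For a polynomial, $\|P\|$ is the sum of the moduli of its coefficients. A polynomial of degree $k\ge1$ that is bounded by a constant on the cube has $\|P\|\le C^k$. Positive constants $c,C$ may change between lines. The constant $C_g$ may depend on the function $g$.

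## II. PRELIMINARIES

### A. The Koopman Operator

Let $\mathcal M=[-1,1]^{n_x}$ and $T:\mathcal M\to\mathbb R^{n_x}$. The Koopman operator of $x^+=T(x)$ sends $f$ to $f\circ T$. Let $D$ be a row vector of Lipschitz functions on $\mathbb R^{n_x}$ that are linearly independent on $\mathcal M$. With unlimited exact data drawn from $\lambda$, EDMD returns
$$K_T=\Big(\int D^\top D\,d\lambda\Big)^{-1}\int D^\top (D\circ T)\,d\lambda .$$
If the span of $D$ is invariant, so that $D\circ T=DK$ on $\mathcal M$, then $K_T=K$. In all cases,
$$\|K_S-K_T\|_F\le C\|S-T\|_\infty. \tag{1}$$

### B. Random Functions of Gevrey Smoothness

For $s\ge1$, a *standard field of index $s$* is
$$g(x)=\sum_{\omega\in\mathbb Z^n}e^{-|\omega|^{1/s}}\big(\xi_\omega\cos(\pi\omega\cdot x)+\xi'_\omega\sin(\pi\omega\cdot x)\big),$$
where all $\xi_\omega,\xi'_\omega$ are independent standard Gaussians. Truncating at $|\omega|\le ck$ and Taylor expanding shows that, almost surely, $g$ is within $C_ge^{-ck^{1/s}}$ on $[-1,1]^n$ of a polynomial of degree $k$.

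Termwise differentiation gives $\|\partial^\beta g\|_\infty\le C_gC^{|\beta|}(\beta!)^s$. Hence, for a small $b_0=b_0(n,s)$, the norm
$$\|f\|_G=\sum_\beta b_0^{|\beta|}(\beta!)^{-s}\|\partial^\beta f\|_\infty$$
is almost surely finite at $g$. By the Leibniz rule this norm is submultiplicative. Thus $\|P(x,g(x))\|_G\le C_g^k\|P\|$ when $\deg P\le k$.

For an integer $L\ge2$, partition $[-1,1]^n$ into equal cubes whose side is comparable to, and at most, $b_0e^{-3}L^{1-s}$. We call them *$L$-cells*. By Taylor's formula, on each cell $f$ is within $e^{-3L}\|f\|_G$ of its Taylor polynomial of degree $L-1$ at the center. For first derivatives the error is at most $CL^s$ times larger. Markov's inequality on each cell then gives
$$\|\nabla f\|_\infty\le CL^{s+1}\big(\|f\|_\infty+e^{-3L}\|f\|_G\big). \tag{2}$$

### C. Tools from Complex Analysis

We use the one-point Ohsawa–Takegoshi theorem [20], [17].

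**(OT)** If $\phi$ is plurisubharmonic on $\mathbb D^d_{2R}$ and $\phi(z_0)>-\infty$, there is a holomorphic $F$ with $F(z_0)=e^{\phi(z_0)}$ and $\int_{\mathbb D^d_{2R}}|F|^2e^{-2\phi}\le C_dR^{2d}$.

For $0<r\le1$, let $\mathcal M_r$ be the product of $n_x$ copies of the complex $r$-neighborhood of $[-1,1]$. Let $f$ be holomorphic on $\mathcal M_r$ with $|f|\le1$. Then $f$ is within $Ce^{-ck}$ on $\mathcal M$ of a polynomial of degree $k$. The following also hold for measurable $E\subset\mathcal M$, with constants independent of $f$ and $E$.

**(P1)** For each $\sigma>0$ there are $C,\theta>0$ such that $\sup_{\mathcal M_{r/2}}|f|\le C(\sup_E|f|)^\theta$ whenever $\lambda(E)\ge\sigma$.

**(P2)** For each $\epsilon\in(0,1)$ there are $C,\sigma>0$ such that $\|f\|_\infty\le C(\sup_E|f|)^{1-\epsilon}$ whenever $\lambda(E)\ge1-2\sigma$.

Statement (P1) is propagation of smallness [21], followed by the two-constants theorem in each variable. For (P2), apply the Remez inequality [22] to the approximating polynomial, choosing $e^{-ck}\asymp\sup_E|f|$. The Remez factor is at most $e^{a(\sigma)k}$, where $a(\sigma)\to0$ as $\sigma\to0$.

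## III. PROBLEM STATEMENT

We observe $\tilde z_j=(x_j,T(x_j))+\Delta z_j$ for $j=1,\dots,N$, under the following standing assumptions.

*Assumption 3.1:* The $x_j$ are independent, with a common unknown law $\mu$ satisfying $c_0^{-1}\le d\mu/d\lambda\le c_0$ for a constant $c_0\ge2$. We call such laws *admissible*.

*Assumption 3.2:* The $\Delta z_j$ are independent of each other and of the states. They have a known law $\rho$ on $\mathbb R^{2n_x}$, with characteristic function $\hat\rho$. No moments are required.

*Assumption 3.3:* The map $T$ belongs to a known class $\mathcal S$ of continuous maps bounded by $B\ge1$.

Our objective is to determine when $T$, and hence $K_T$, can be estimated with error $N^{-\alpha}$ for some $\alpha>0$. "Gaussian noise" always means noise with nonsingular covariance.

## IV. A NOISE-RESILIENT ESTIMATOR AND ITS RATES

TLS looks for nearly vanishing linear combinations of the lifted data. We apply this idea to joint functions of both snapshots whose moments can be debiased exactly. Set
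$$\ell=\lceil\log N\rceil,\qquad R_N=\ell^2,\qquad \mathcal G=\tfrac2{R_N}\{-\ell,\dots,\ell\}^{2n_x},\qquad q=\#\mathcal G.$$
Let $\mathbf e(z)=(e^{i\tau\cdot z})_{\tau\in\mathcal G}$. These frequencies tend to zero, so $|\hat\rho|\ge1/2$ on $\mathcal G-\mathcal G$ for large $N$. Define
$$\hat\Sigma_{\tau\tau'}=\frac{1}{N\hat\rho(\tau-\tau')}\sum_{j=1}^Ne^{i(\tau-\tau')\cdot\tilde z_j},\qquad \varepsilon_N=\frac{2q\ell}{\sqrt N},\qquad H=\hat\Sigma+2\varepsilon_NI,$$
$$\mathcal J(S)=\int\mathbf e(x,S(x))^*H^{-1}\mathbf e(x,S(x))\,d\lambda(x).$$
The estimator $\hat T$ is any element of $\mathcal S$ with $\mathcal J(\hat T)\le2\inf_{\mathcal S}\mathcal J$. If $H$ is undefined or not positive definite, $\hat T$ is arbitrary. We estimate $K_T$ by $K_{\hat T}$.

*Lemma 4.1: (Approximate Relations Pass to the Estimate):* For large $N$, the following holds with probability at least $1-1/N$. Every bounded holomorphic $F$ on $\mathbb D_{R_N}^{2n_x}$ satisfies
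$$\|F(x,\hat T(x))\|_2\le\ell^C\big(\|F(x,T(x))\|_2+N^{-1/4}\sup|F|\big). \tag{3}$$
In particular, for fixed $C'$ and large $N$, every polynomial $Q$ with $\deg Q\le k\le\ell/(\log\ell)^{3/2}$ and $\|Q\|\le (C')^k$ satisfies
$$\|Q(x,\hat T(x))\|_2\le\ell^C\|Q(x,T(x))\|_2+N^{-1/5}. \tag{4}$$

*Proof:* The matrix $\hat\Sigma$ has mean $\Sigma=\int\mathbf e\mathbf e^*(x,T(x))\,d\mu$. Hoeffding's inequality gives $\|\hat\Sigma-\Sigma\|_F\le\varepsilon_N$, except with probability $4q^2e^{-\ell^2/4}\le1/N$. On this event,
$$\Sigma+\varepsilon_NI\preceq H\preceq\Sigma+3\varepsilon_NI.$$
Hence $\mathcal J(\hat T)\le2\mathcal J(T)\le2c_0\operatorname{Tr}(H^{-1}\Sigma)\le2c_0q$. The inequality $|a^*\mathbf e|^2\le(a^*Ha)(\mathbf e^*H^{-1}\mathbf e)$ now gives
$$\|a^*\mathbf e(x,\hat T(x))\|_2^2\le2c_0q\big(c_0\|a^*\mathbf e(x,T(x))\|_2^2+3\varepsilon_Na^*a\big).$$

Suppose $|F|\le1$. With $\arcsin$ acting coordinatewise, $F(\frac{R_N}2\arcsin\zeta)$ is holomorphic and bounded by one on the unit polydisc. Truncate its Taylor series at degree $\ell$ in each variable and substitute $\zeta=\sin(2z/R_N)$. The result has the form $a^*\mathbf e(z)$ with $a^*a\le q^2$. On $[-B,B]^{2n_x}$ we have $|\zeta|\le1/3$, so the truncation error is at most $C3^{-\ell}\le C/N$. This proves (3). Inequality (4) follows because $\sup|Q|\le(C'R_N)^k=N^{o(1)}$. ∎

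For the main result, let $x'$ denote the first $n\le n_x$ coordinates of $x$. Let $\mathbf g=(g_1,\dots,g_p)^\top$ consist of independent standard fields of index $s$. Consider
$$D(x)=[1,\;x^\top,\;\mathbf g(x')^\top],\qquad T(x)=b+Ux+\Theta\,\mathbf g(x'). \tag{5}$$
The dictionary is drawn once and is known to the estimator. The coefficients $b,U,\Theta$ are unknown.

*Theorem 4.2: (Smoothness Threshold):* Fix $\Theta$, and let $\mathcal S$ consist of the maps bounded by $B$ whose components lie in the span of $D$. The following hold for almost every dictionary.

**(i)** Suppose $1\le s<1+1/n$. There is $\alpha>0$, depending only on $n$ and $s$, such that for every noise law and all sufficiently large $N$,
$$\|\hat T-T\|_\infty+\|K_{\hat T}-K_T\|_F\le N^{-\alpha}$$
with probability at least $1-1/N$. This is uniform over admissible $\mu$ and over $b,U$ with $T\in\mathcal S$.

**(ii)** Suppose $s>1+1/n$, the noise is Gaussian, and $\Theta$ has rank one, with range spanned by $\vartheta$. For every $b,U$ and all large $N$, there are $t_N\to0$ with $t_N\ge N^{-C/\log\log N}$ and an admissible $\mu_N$ such that the data laws of
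$$(T,\mu_N)\qquad\text{and}\qquad(T+t_N\vartheta,\lambda)$$
are within $1/N$ in total variation. Consequently, every estimator of the Koopman matrix has error at least $N^{-C/\log\log N}$ with probability at least $1/3$ in one of these two cases. □

For example, take $n_x=n+1$ and $T(x',z)=(x',az+g_1(x')+t)$. The span of $D$ is then exactly Koopman invariant, and both parts apply. They also apply to the delay-coordinate systems $T(x)=(x_2,\dots,x_n,g_1(x)+t)$.

Next, let $\mathcal A(r,B)$ be the class of maps $\mathcal M\to\mathbb R^{n_x}$ whose components extend holomorphically to $\mathcal M_r$ with modulus at most $B$. We say that $N$ lies in *epoch* $j$ if $4^j\le\log N<4^{j+1}$.

*Theorem 4.3: (Every Analytic Map):* Let $T\in\mathcal S=\mathcal A(r,B)$, let $\rho$ be arbitrary, and let $0<\epsilon<1/4$. There is a set $\mathcal E$ containing only $O(\log^2j)$ of the first $j$ epochs such that, whenever the epoch of $N$ is not in $\mathcal E$,
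$$\|\hat T-T\|_\infty\le N^{-1/4+\epsilon}$$
with probability at least $1-1/N$. The set $\mathcal E$ may depend on $T$. One set serves all admissible $\mu$ and all maps in $\mathcal S$ that differ from $T$ by a constant. □

By (1), this rate passes to $K_T$ for every Lipschitz dictionary, invariant or not.

*Proposition 4.4: (Exceptional Sample Sizes Occur):* There is a real-analytic $g$ on $[-1,1]$ with the following property under Gaussian noise. For infinitely many $N$, there are $t_N\to0$ with $t_N=N^{-o(1)}$ and an admissible $\mu_N$ such that the data laws of $(g,\mu_N)$ and $(g+t_N,\lambda)$ are within $1/N$ in total variation. □

Thus neither the restriction to almost every dictionary in Theorem 4.2(i) nor the set $\mathcal E$ in Theorem 4.3 can simply be dropped.

## V. POLYNOMIALS NEAR A RANDOM GRAPH

In this section $g$ is a standard field, and
$$d=n+1,\qquad z_x=(x,g(x)),\qquad \gamma=1-\frac{sn}{n+1}.$$
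The threshold corresponds to $\gamma=0$. Constants other than $C_g$ depend only on $n$ and $s$.

Given $w>0$, let $[z]$ be a nearest point to $z$ in the lattice $e^{-2w}\mathbb Z^d$. For a real polynomial $F$, define
$$Z_w(F)=\{z\in\mathbb R^d:\ |\partial^\beta F(z)|<e^{-w}|\partial_i\partial^\beta F(z)|\ \text{ for some }\beta,i\}.$$
Outside this set, $|\partial^\beta F(z)|\le e^{w|\beta|}|F(z)|$ for all $\beta$. Taylor's formula therefore gives, for complex $\zeta$,
$$z\notin Z_w(F),\quad|\zeta-z|\le2e^{-w}\quad\Longrightarrow\quad|F(\zeta)|\le e^{2d}|F(z)|. \tag{6}$$

*Lemma 5.1: (A Random Graph Avoids Hypersurfaces of Low Degree):* Almost surely, for all sufficiently large $w\in\{2,4,8,\dots\}$, all $k\ge1$, and all real polynomials $F$ of degree at most $k$,
$$\lambda\{x:[z_x]\in Z_w(F)\}\le Ck^dw^{-sn}.$$

*Proof:* We may assume $k\le w^s$, since otherwise the claim is trivial. Let $V(F)$ be the union of the closed lattice cubes centered at lattice points of $Z_w(F)\cap[-w,w]^d$. When $w>\|g\|_\infty+2$, the condition $[z_x]\in Z_w(F)$ implies $z_x\in V(F)$.

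The set $V(F)$ is determined by the signs of the numbers $(\partial^\beta F\pm e^{-w}\partial_i\partial^\beta F)(z)$ at lattice points of $[-w,w]^d$. These are at most $e^{Cw}$ linear forms in at most $Ck^d$ coefficients. Any $a$ linear forms in $b$ variables have at most $(2a+1)^b$ sign patterns. Hence there are at most $e^{Cwk^d}$ possible sets $V(F)$.

If a univariate polynomial $f$ of degree at most $k$ satisfies $|f|<e^{-w}|f'|$ at a point, it has a root within $ke^{-w}$ of that point. Applying this along coordinate lines shows that each $V(F)$ has volume at most $w^Ce^{-w}$.

Fix one such set $V$. Its vertical sections $V_x$ have length at most $e^{-w/2}$, except for a set of $x$ of measure at most $e^{-w/3}$. Call $x$ a *hit* if it is not exceptional and $g(x)\in V_x$.

Let $M=\lfloor(w/4)^s\rfloor$ and $M_*=(2M+1)^n$. Consider any translate, modulo $2$, of the grid of $M_*$ points with spacing $2/(2M+1)$. By discrete Fourier orthogonality, the frequencies $|\omega|\le M$ make the covariance matrix of $g$ on this grid at least $e^{-w/2}I$. Any $j$ grid values therefore have joint density at most $e^{wj/4}$. For large $w$, the probability that the grid contains at least $j$ hits is at most
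$$M_*^j\,e^{wj/4}e^{-wj/2}\le e^{-wj/5}.$$

If the hits have measure at least $2j/M_*$, then a fraction at least $j/M_*$ of the translates contain $j$ or more hits. By Fubini's theorem and Markov's inequality, this event has probability at most $M_*e^{-wj/5}$. Take $j$ to be a sufficiently large constant multiple of $k^d$. The probabilities are then summable over $V$, $k$, and $w$. The Borel–Cantelli lemma completes the proof. ∎

For a polynomial $P$, write
$$M_P(z,w)=\max\{|P(\zeta)|:\zeta\in\mathbb C^d,\ |\zeta-z|\le e^{-w}\}.$$

*Proposition 5.2: (Lower Bound near the Graph):* Almost surely, every polynomial $P$ with $\|P\|=1$ and degree at most $k$, where $k\ge1$, satisfies, for all $J\in\mathbb N$,
$$\int\log M_P(z_x,2^J)\,d\lambda(x)\ge-k\Big(C_g+C\sum_{j=0}^{J-1}2^{j\gamma}\Big).$$

*Proof:* Put $u=k^{-1}\log|P|$ and $\psi(x,w)=-k^{-1}\log M_P(z_x,w)$. Then $u(z)\le\log^+|z|$. Cauchy's estimates and Bernstein's growth inequality give
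$$\psi(x,w)\le C_g+w,\qquad0\le\psi(x,2w)-\psi(x,w)\le w.$$
It suffices to prove the following for all large dyadic $w$, uniformly in $P$ and $0<t\le w$:
$$\lambda(E)\le C(w/t)^dw^{-sn}=C(w^\gamma/t)^d,\qquad E=\{x:\psi(x,2w)-\psi(x,w)\ge t\}. \tag{7}$$
Indeed, integrating $\min(1,C(w^\gamma/t)^d)$ in $t$ bounds the mean increment by $Cw^\gamma$, and we then sum over dyadic $w$. We may assume that $w/t\le w^s$ and that $E$ is nonempty.

The idea is to replace $P$ by a polynomial of degree $O(w/t)$. Set $m=(3d+1)w/t$ and $R=e^w$. For $x_0\in E$, choose $\zeta_0$ within $e^{-w}$ of $z_{x_0}$ such that $u(\zeta_0)=-\psi(x_0,w)$. Apply (OT) at $\zeta_0$ with weight $mu$. By the mean value inequality, the resulting function is at most $C(2R)^m$ on $\mathbb D_R^d$. The same inequality, on a polydisc of radius $e^{-2w}/2$, bounds it at every $[z_x]$ by $Ce^{3dw-m\psi(x,2w)}$.

Truncate its Taylor series at total degree $\lceil10m\rceil$. On $|z|\le w$ the error is at most $Ce^{-7mw}$. This is negligible because $e^{-m\psi(x,2w)}\ge e^{-3mw}$. Taking the real or imaginary parts of the coefficients, we obtain a real polynomial $F_{x_0}$ with
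$$|F_{x_0}(\zeta_0)|\ge\tfrac13e^{-m\psi(x_0,w)},\qquad|F_{x_0}([z_x])|\le Ce^{3dw-m\psi(x,2w)}\quad\text{for all }x.$$

These polynomials form a bounded family spanning a space of dimension $b\le w^C$. Choose members $F_1,\dots,F_b$ whose determinant has at least half the supremal modulus. By Cramer's rule, every member is a combination of these with coefficients of modulus at most $2$.

Let $F=\sum_i\pm F_i$, with independent fair signs. For each $x_0\in E$, with probability at least $1/2$,
$$|F(\zeta_0)|\ge\max_i|F_i(\zeta_0)|\ge(6b)^{-1}e^{-m\psi(x_0,w)}.$$
On the other hand, the definitions of $E$ and $m$ give
$$|F([z_{x_0}])|\le Cb\,e^{-w}e^{-m\psi(x_0,w)}.$$
For large $w$, these two bounds and (6) force $[z_{x_0}]\in Z_w(F)$. Some choice of signs thus has this property on at least half of $E$, in measure. Lemma 5.1, applied with degree $\lceil10m\rceil$, gives (7). ∎

## VI. THE TWO SIDES OF THE THRESHOLD

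### A. Polynomial Rates Below the Threshold

When $\gamma>0$, a dimension count gives polynomials of low degree that almost vanish on the graph. Proposition 5.2 prevents them from being equally small in a neighborhood of it.

*Lemma 6.1: (Approximate Relations at Every Scale):* Suppose $\gamma>0$. There is an integer $A=A(n,s)$ such that, almost surely, the following holds for all small $\delta>0$. With $L=\lfloor A\log(1/\delta)\rfloor$, there is a real polynomial $P(x,y)$ with $\|P\|=1$ and $\deg P\le CL^{1-\gamma}$ for which the functions $c_j(x)=\delta^j\partial_y^jP(z_x)/j!$ satisfy
$$\|c_0\|_\infty\le e^{-L},\qquad a:=\max_{j\le A}\|c_j\|_\infty\ge e^{-L/2}.$$

*Proof:* Require all derivatives of $x\mapsto P(z_x)$ of order less than $L$ to vanish at the center of every $L$-cell. These are at most $CL^{n(s-1)}L^n=CL^{sn}$ linear conditions. They have a solution with $\|P\|=1$ and degree $k\le CL^{sn/d}=CL^{1-\gamma}$. By Section II-B, $\|c_0\|_\infty\le e^{-3L}C_g^k\le e^{-L}$.

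Let $v=\log(1/\delta)$. Proposition 5.2, applied with $2^J\in[v,2v)$, gives a point $x$ with
$$\log M_P(z_x,v)\ge-CL^{1-\gamma}(C_g+Cv^\gamma)\ge-L/4.$$
Here we first choose $A$ large in terms of $n,s$, and then take $\delta$ small.

The Taylor coefficients of $P$ at $z_x$ have total modulus at most $C_g^k=e^{o(v)}$. Terms of order greater than $A$ therefore contribute at most $\delta^{A+1}e^{o(v)}\le e^{-L}$ to $M_P(z_x,v)$. Hence, for some $|\beta|\le A$,
$$\delta^{|\beta|}\|(\partial^\beta P)(z_x)\|_\infty\ge ce^{-L/4}.$$

For any polynomial $Q$, the chain rule gives
$$(\partial_{x_i}Q)(z_x)=\partial_i[Q(z_x)]-\partial_ig(x)\,(\partial_yQ)(z_x).$$
Using (2), and $\delta L^{s+1}\le1$, induction on the number of $x$-derivatives yields
$$\delta^{|\beta|}\|(\partial^\beta P)(z_x)\|_\infty\le C_g(a+e^{-2L}),\qquad|\beta|\le A.$$
Comparing the two bounds gives $a\ge e^{-L/2}$. ∎

*Lemma 6.2: (Finite Order of Vanishing):* For almost every dictionary (5), there are $c,C$ with the following property. If $h$ lies in its span and $\|h\|_\infty=1$, then $\sup|h|\ge ct^C$ on every cube of side $t$ contained in $\mathcal M$.

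*Proof:* Consider the smooth random map
$$(x',\theta)\longmapsto\big(\partial_1^j(\theta\cdot\mathbf g)(x')\big)_{j=2}^{n+p+1}\in\mathbb R^{n+p},$$
where $\theta$ ranges over the Euclidean unit sphere of $\mathbb R^p$. Its value at every point has the same nondegenerate Gaussian law, and its domain has dimension $n+p-1$. A $C^1$ random map with uniformly bounded one-point densities into a space of higher dimension almost surely avoids zero [23, Proposition 6.11].

Thus no nontrivial combination of the dictionary has a vanishing jet of order $n+p+1$ at any point. In particular, the dictionary is linearly independent. By compactness, these jets are bounded away from zero when $\|h\|_\infty=1$. Taylor's formula gives the claim. ∎

*Proof of Theorem 4.2(i):* Work on the event of Lemma 4.1. Constants may now depend on $D,\Theta,B,c_0$, but $A$ still depends only on $n,s$. Fix a component and write
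$$T_i=p_i(x)+\theta g(x'),$$
where $p_i$ is affine, $\theta\ge0$, and $g$ is a standard field.

If $\theta=0$, apply (4) to $y_i-p_i(x)$. Equivalence of norms on the span of $D$ gives $\|\hat T_i-T_i\|_\infty\le CN^{-1/5}$.

Otherwise use the variable $y=(y_i-p_i(x))/\theta$. Write $(\hat T_i-T_i)/\theta=\delta h$, where $h$ lies in the span of $D$ and $\|h\|_\infty=1$. Apply (4) to $y$ minus an approximation of $g$ of degree $\lfloor\sqrt\ell\rfloor$. This gives the preliminary bound $\delta\le\exp(-c\ell^{1/(2s)})$.

Suppose, for a contradiction, that $\delta\ge N^{-1/(5A)}$. Take $P,L,c_j,a$ from Lemma 6.1. Then $c\ell^{1/(2s)}\le L\le(\log N)/5$. Define
$$\Phi(x,t)=\sum_{j\le A}c_j(x')t^j.$$
Uniformly for $|t|\le2A+2$,
$$P(x',g(x')+\delta t)=\Phi(x,t)+O(e^{-L}),\qquad|\partial_t\Phi|\le Ca.$$

Choose a polynomial $\tilde h$ of degree at most $L^{\gamma/2}$ with $\|\tilde h-h\|_\infty\le e^{-L^c}$. For $m=0,\dots,A-1$, put
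$$Q_m(x,y)=P(x',y+m\delta\tilde h(x)).$$
Its degree and the logarithm of its norm are at most $CL^{1-\gamma/2}$, so (4) applies. Up to a uniform error $O(ae^{-L^c}+e^{-L})$, the polynomial $Q_m$ equals $\Phi(x,mh)$ on the true graph and $\Phi(x,(m+1)h)$ on the estimated graph. Since $N^{-1/5}\le e^{-L}\le ae^{-L/2}$, we obtain
$$\|\Phi(x,(m+1)h)\|_2\le\ell^C\big(\|\Phi(x,mh)\|_2+ae^{-L^c}\big).$$

The initial term satisfies $\|\Phi(x,0)\|_2\le e^{-L}$. Powers of $\ell$ are bounded by powers of $L$. After decreasing $c$, we therefore have $\|\Phi(x,mh)\|_2\le ae^{-L^c}$ for $m=0,\dots,A$. Inverting the Vandermonde matrix $(m^j)$ gives
$$\|c_jh^j\|_2\le Cae^{-L^c},\qquad j\le A. \tag{8}$$

Choose $j$ with $\|c_j\|_\infty=a$. By (2), $|c_j|\ge a/2$ on a cube of side $cL^{-s-1}$. By Lemma 6.2 and the uniform Lipschitz bound on $h$, this cube contains one of side $L^{-C}$ on which $|h|\ge L^{-C}$. Thus $\|c_jh^j\|_2\ge aL^{-C}$, which contradicts (8) for large $N$.

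We conclude that $\|\hat T-T\|_\infty\le CN^{-1/(5A)}$. By (1), the result holds with $\alpha=1/(6A)$. ∎

### B. Impossibility Above the Threshold

*Lemma 6.3: (Hiding an Offset in the State Distribution):* Let $g$ be continuous, let $T=b+Ux+\vartheta g(x')$, and let the noise be Gaussian. Suppose $|t|\le1$ and
$$\Big|\int\big(P(x',g+t)-P(x',g)\big)\,d\lambda\Big|\le\tfrac12\|P(x',g)\|_1 \tag{9}$$
for every real polynomial $P$ of degree at most $k$. Then, for some admissible $\mu$, the data laws of $(T,\mu)$ and $(T+t\vartheta,\lambda)$ are within $N(C/k)^{k/2}$ in total variation.

*Proof:* By the Hahn–Banach theorem, the integral in (9) equals $\int P(x',g)\,m(x')\,d\lambda$ for a function $m$ with $|m|\le1/2$. Taking $P=1$ shows that $\int m\,d\lambda=0$. Hence $\mu=(1+m)\lambda$ is admissible.

Integrating out the coordinates other than $x'$ shows that the two noise-free snapshot laws have equal moments up to order $k$. Normalize the noise by an affine change of variables so that it has the standard Gaussian density $\varphi$. Let $f,f'$ be the two noisy densities, and let $\Delta_\beta$ be the differences of the noise-free moments. The Hermite expansion gives
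$$\int\frac{(f-f')^2}{\varphi}=\sum_{|\beta|>k}\frac{\Delta_\beta^2}{\beta!}\le\sum_{j>k}\frac{C^j}{j!}\le(C/k)^k.$$
Now apply the Cauchy–Schwarz inequality and subadditivity of total variation over the $N$ observations. ∎

*Proof of Theorem 4.2(ii):* After rescaling $\vartheta$, write $\Theta\mathbf g=\vartheta g$ with $g$ a standard field. Since $\gamma<0$, the series in Proposition 5.2 converges. Let $J\to\infty$. Monotone convergence and Jensen's inequality give
$$\|P(x',g)\|_1\ge\exp\int\log|P(x',g)|\,d\lambda\ge C_g^{-k}\|P\|$$
for every polynomial of degree at most $k$.

The left side of (9) is at most $|t|C_g^k\|P\|$. Thus (9) holds with $t=C_g^{-k}$, after enlarging $C_g$. Choose $k=\lceil5\log N/\log\log N\rceil$, so that $N(C/k)^{k/2}\le1/N$, and apply Lemma 6.3.

The columns of $K_T$ corresponding to the coordinates list the coefficients of $T$. The two Koopman matrices therefore differ by at least $ct$. The final assertion follows from the two-point testing bound. ∎

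*Proof of Proposition 4.4:* Let $\mathsf T_k$ be the Chebyshev polynomials. Put $k_1=2$, $k_{j+1}=2^{k_j^2}$, and
$$g=\sum_je^{-k_j}\mathsf T_{k_j}.$$
This function is analytic near $[-1,1]$. Denote its partial sums by $g_j$. For large $j$, set $\delta=e^{-k_j}$ and $k=\lfloor k_j/(3k_{j-1})\rfloor$. If $\deg P\le k$, expand
$$P(x,g_{j-1}(x)+\delta u)=\sum_{i\le k}b_i(x)\mathsf T_i(u),\qquad\deg b_i\le k_j/3.$$

When $x=\cos\varphi$ and $u=\cos k_j\varphi$, the summands have disjoint Fourier spectra. Hence $\|b_i\|_\infty\le Ck_j\|P(x,g_j)\|_\infty$. By Nikolskii's inequality, this is at most $k_j^C\|P(x,g_j)\|_1$. The $u$-derivative of the displayed expansion is therefore at most $k_j^C\|P(x,g_j)\|_1$ for $|u|\le1+2\delta$.

Since $|g-g_j|\le\delta^2$, both $P(x,g)$ and $P(x,g+\delta^2)$ are uniformly within $k_j^C\delta\|P(x,g_j)\|_1$ of $P(x,g_j)$. Thus (9) holds with $t=\delta^2$. Apply Lemma 6.3 with $N=\lfloor k^{k/5}\rfloor$. The total variation is at most $1/N$. Also $\log N\asymp k_jk_{j-1}$, so $t=N^{-o(1)}$. ∎

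## VII. ANALYTIC MAPS WITHOUT RANDOMNESS

Here $n=n_x$, and $g$ is one component of a map in $\mathcal A(r,B)$. A *scale* is a positive power of $4$. A scale $w$ is *$(\eta,R)$-good* if some holomorphic $F$ on $\mathbb D_R^{n+1}$ satisfies
$$|F|\le1,\qquad\|F(x,g(x))\|_\infty\le e^{-w},\qquad\|F_y(x,g(x))\|_\infty\ge e^{-\eta w}.$$

*Proposition 7.1: (Few Scales Are Bad):* For every $\eta>0$ there is $C_\eta$ such that, for all $R\ge B+16$, at most $C_\eta\log\log R$ scales fail to be $(\eta,R)$-good.

*Proof:* Take $\eta$ to be a small negative power of $4$. Constants not subscripted by $\eta$ depend only on $n,r,B$. Let $\nu=\lceil C_\eta\log\log R\rceil$, with $C_\eta$ large. All but $O_\eta(\log\log R)$ scales satisfy
$$\eta w\ge\log(4R)+\nu\log(1/\eta). \tag{10}$$

Step 2 below specifies constants $b_*\in\mathbb N$ and $C_*$. Suppose that scales $w_0,\dots,w_\nu$ satisfy (10) and $w_{i-1}\le\eta w_i$, and that no $4^{-b_*}w_i$ is $(C_*\eta,R)$-good. Since $\eta$ is arbitrarily small, it suffices to derive a contradiction.

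Choose a very large power $L_0$ of $4$ and put $\Lambda=\eta^\nu L_0/R$. Below, $L$ ranges over the numbers $\eta^hL_0$ with $0\le h\le\nu$.

*Step 1: A log-determinant.* For a square-summable array $a=(a_{j\beta})$, define
$$P_a(x,y)=\sum_{j,\beta}a_{j\beta}\Big(\frac x{4R}\Big)^\beta\frac{(\Lambda y)^j}{j!},\qquad f_j(x)=\Lambda^{-j}\partial_y^jP_a(x,g(x)).$$
For $|x|\le2R$ we have $|P_a|\le C\|a\|e^{\Lambda|y|}$. The operator $\Lambda^{-1}\partial_y$ acts on $a$ as the backward shift $\mathsf S$ in $j$. Hence $|f_j|\le C\|a\|e^{\Lambda B}$ on $\mathcal M_r$.

Put $\varrho=r/4$. Let $\chi_{j\beta}(a)$ be $\varrho^{|\beta|}$ times the coefficient of $x^\beta$ in $f_j$. These functionals have norm at most $Ce^{\Lambda B}4^{-|\beta|}$. Set
$$Q_j=\sum_\beta\chi_{j\beta}^*\chi_{j\beta},\qquad\operatorname{ld}X=\log\det(I+X),\qquad\mathsf E(J,L)=\operatorname{ld}\Big(e^{2L}\sum_{j<J}Q_j\Big).$$
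Since $Q_j=\mathsf S^{*j}Q_0\mathsf S^j$ and $\mathsf S\mathsf S^*=I$, any $J$ consecutive indices give the same value $\mathsf E(J,L)$.

For positive trace-class operators $X,Y$ and $0\le t\le t'$, differentiation in $t$ gives
$$\operatorname{ld}(X+t'Y)-\operatorname{ld}(X+tY)\le\operatorname{ld}(t'Y)-\operatorname{ld}(tY). \tag{11}$$
In particular, $\operatorname{ld}$ is subadditive. We claim that
$$cJL^{n+1}/(\log R)^n\le\mathsf E(J,L)\le CJL^{n+1}. \tag{12}$$
The upper bound follows by summing $\log(1+e^{2L}\|\chi_{j\beta}\|^2)$ and using $\Lambda B\le L$.

For the lower bound, restrict both the functionals and the coordinates of $a$ to $j<J$ and $|\beta|\le L/(2\log(4R/\varrho))$. The functional $\chi_{j\beta}(a)$ equals $(\varrho/4R)^{|\beta|}a_{j\beta}$ plus terms with larger first index. The restricted matrix of $e^L\chi_{j\beta}$ is thus triangular, with diagonal entries at least $e^{L/2}$. The Cauchy–Binet formula proves the lower bound.

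*Step 2: A bad scale gives an operator inequality.* Let $w=w_i$, let $L=\eta^hL_0$ with $h<\nu$, and put $J=L/w$. Define
$$X=e^{2L}\sum_{j<3J}Q_j,\qquad Y=\sum_{3J\le j<4J}Q_j.$$
We claim that
$$e^{2\eta L}Y\preceq I+X. \tag{13}$$

Otherwise, choose $a$ with $\langle(I+X)a,a\rangle=1$ and $\langle Ya,a\rangle>e^{-2\eta L}$. The number $\langle Q_ja,a\rangle$ is the mean square of $f_j$ on the torus of radius $\varrho$. Hence $|f_j|\le Ce^{-L}$ for $|x|\le\varrho/2$ and $j<3J$. The expansion $P_a(x,g(x)+t)=\sum_jf_j(x)(\Lambda t)^j/j!$ gives
$$|P_a(x,g(x)+t)|\le Ce^{-L+\eta L}\qquad(|x|\le\varrho/2,\ |t|\le e^{-w/3}). \tag{14}$$

For some $j\in[3J,4J)$ we also have $\sup_{\mathcal M_{r/2}}|f_j|\ge e^{-2\eta L}$. By (P1), there is $x_0\in E_0=[-\varrho/4,\varrho/4]^n$ with $|f_j(x_0)|\ge e^{-C\eta L}$. Condition (10) implies $\Lambda/(4J)\ge e^{-\eta w}$, so $\Lambda^j/j!\ge e^{-4\eta L}$. For any $0<\tau<1$, Cauchy's estimate now provides a point $z_0=(x_0,g(x_0)+t_0)$ with
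$$|t_0|=\tau,\qquad|P_a(z_0)|\ge e^{-C\eta L}\tau^{4J}.$$

For a large constant $C_0$, put
$$\phi=\frac5{12J}\log\frac{|P_a|}{C_0e^{2\eta L}}.$$
Then $\phi\le0$ on $\mathbb D_{2R}^{n+1}$, $\phi\le-5w/12$ on the tube in (14), and $e^{\phi(z_0)}\ge e^{-C_1\eta w}\tau^{5/3}$.

Apply (OT) at $z_0$. The resulting function satisfies $|F|\le C_2$ on $\mathbb D_R^{n+1}$, with $C_2\ge1$. For small $\eta$, the mean value inequality in the coordinates $(x,t)$ gives
$$|F(x,g(x))|\le CR^{n+1}e^{w/3-5w/12}\le e^{-w/13}\qquad(x\in E_0).$$
Taylor's formula in $y$ yields
$$\tau|F_y(x_0,g(x_0))|\ge e^{-C_1\eta w}\tau^{5/3}-C_2\tau^2-e^{-w/13}.$$
Choose $\tau^{1/3}=e^{-C_1\eta w}/(4C_2)$. For small $\eta$, we get $|F_y(x_0,g(x_0))|\ge e^{-C\eta w}$.

Finally, (P1) extends the bound on $E_0$ to $\|F(x,g(x))\|_\infty\le e^{-cw}$. Thus $F/C_2$ shows that $4^{-b_*}w$ is $(C_*\eta,R)$-good, for constants $b_*,C_*$ independent of $\eta$ and $R$. This contradicts the choice of $w_i$ and proves (13).

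*Step 3: Counting bad scales.* By (13), each rank-one summand of $e^{2\eta L}Y$ contributes at most one to the trace below. Therefore
$$\begin{aligned}\operatorname{ld}(X+e^{2\eta L}Y)-\operatorname{ld}X&\le e^{2\eta L}\operatorname{Tr}\big((I+X)^{-1}Y\big)\\&\le J\sum_\beta\min\big(1,Ce^{4\eta L}16^{-|\beta|}\big)\le CJ(\eta L)^n.\end{aligned}$$
By (12), this is at most $\mathsf E(J,\eta L)/2$ when $L_0$ is large. Together with (11) and subadditivity, it gives
$$\mathsf E(4J,L)\le4\mathsf E(J,L)-\tfrac12\mathsf E(J,\eta L).$$

Define $\mathsf f(w,L)=w\,\mathsf E(L/w,L)/L^{n+2}$. By subadditivity, $\mathsf f$ is nondecreasing in $w$ along scales. The last inequality reads
$$\mathsf f(w_i,L)\ge\mathsf f(w_i/4,L)+\tfrac18\eta^{n+1}\mathsf f(\eta w_i,\eta L).$$
Consequently, the numbers $m_i=\min_{0\le h\le\nu-i}\mathsf f(w_i,\eta^hL_0)$ satisfy $m_i\ge(1+\eta^{n+1}/8)m_{i-1}$. But (12) gives $m_\nu/m_0\le C(\log R)^n$. This is impossible when $C_\eta$ is large. ∎

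*Proof of Theorem 4.3:* Take $\sigma$ from (P2), and then $\theta$ from (P1). Fix $\eta<\epsilon\theta/8$. Place epoch $j$ in $\mathcal E$ if, for some $N$ in it and some component of $T$, a scale in $[\ell/\log^2\ell,8\ell]$ is not $(\eta,16^{j+2})$-good. Add finitely many initial epochs.

A scale that is bad for one radius is bad for every larger radius. By Proposition 7.1, only $O(\log j)$ bad scales affect the first $j$ epochs. Each affects $O(\log j)$ of them, which proves the bound on $\mathcal E$. Since $16^{j+2}\ge R_N+2B$ for large $j$, translating $F$ handles maps that differ from $T$ by a constant.

Now work in a nonexceptional epoch, on the event of Lemma 4.1. Put $g=T_i$, $h=\hat T_i-g$, and $\delta=\|h\|_\infty=e^{-v}$. Apply (4) to $y_i$ minus an approximation of $g$ of degree $\lfloor\ell/(\log\ell)^{3/2}\rfloor$. Since $h$ is uniformly Lipschitz, this gives $v\ge\ell/\log^2\ell$.

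If $v\ge\ell$, we are done. Otherwise choose a good scale $w\in[2v,8v)$, with associated function $F$, and put $f(x)=F_y(x,g(x))$. Then $F(x,\hat T_i(x))=fh+O(\delta^2)$, so (3) gives
$$\|fh\|_2\le\ell^C(\delta^2+N^{-1/4}).$$

By (P2), the set $\{|h|>\delta^{1+2\epsilon}\}$ has measure greater than $2\sigma$. Since $\|f\|_\infty\ge\delta^{8\eta}$, (P1) shows that $\{|f|\le\delta^\epsilon\}$ has measure less than $\sigma$. Hence
$$\sqrt\sigma\,\delta^{1+3\epsilon}\le\|fh\|_2\le\ell^C(\delta^2+N^{-1/4}).$$
The term $\ell^C\delta^2$ can be absorbed on the left. This gives $\delta\le N^{-1/4+\epsilon}$ for large $N$. ∎

## VIII. CONCLUSIONS

For the random dictionaries (5), noisy snapshots almost surely determine the Koopman matrix at a polynomial rate when $s<1+1/n$, whatever the known noise law. For Gaussian noise and rank-one nonlinearities, this is almost surely impossible when $s>1+1/n$. Every analytic map can be learned at rate $N^{-1/4+\epsilon}$ outside a sparse set of sample sizes. Both positive results rest on approximate relations that are nonlinear in the two snapshots jointly. The critical case $s=1+1/n$, the optimal exponent below it, the threshold for nonlinearities of higher rank, and efficient minimization of $\mathcal J$ remain open.

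## REFERENCES

[1] M. Haseli and J. Cortés, "Approximating the Koopman operator using noisy data: Noise-resilient extended dynamic mode decomposition," in *American Control Conference*, 2019.

[2] M. O. Williams, I. G. Kevrekidis, and C. W. Rowley, "A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition," *J. Nonlinear Sci.*, vol. 25, 2015.

[3] M. Korda and I. Mezić, "On convergence of extended dynamic mode decomposition to the Koopman operator," *J. Nonlinear Sci.*, vol. 28, 2018.

[4] S. T. M. Dawson, M. S. Hemati, M. O. Williams, and C. W. Rowley, "Characterizing and correcting for the effect of sensor noise in the dynamic mode decomposition," *Exp. Fluids*, vol. 57, 2016.

[5] M. S. Hemati, C. W. Rowley, E. A. Deem, and L. N. Cattafesta, "De-biasing the dynamic mode decomposition for applied Koopman spectral analysis of noisy datasets," *Theor. Comput. Fluid Dyn.*, vol. 31, 2017.

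[6] M. Wanner and I. Mezić, "Robust approximation of the stochastic Koopman operator," arXiv:2011.00078.

[7] L. Llamazares-Elias, S. Llamazares-Elias, J. Latz, and S. Klus, "Data-driven approximation of Koopman operators and generators: Convergence rates and error bounds," arXiv:2405.00539.

[8] J. Fan and Y. K. Truong, "Nonparametric regression with errors in variables," *Ann. Statist.*, vol. 21, 1993.

[9] C. Butucea and M.-L. Taupin, "New M-estimators in semi-parametric regression with errors in variables," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 44, pp. 393–421, 2008.

[10] K. Usevich and I. Markovsky, "Adjusted least squares fitting of algebraic hypersurfaces," *Linear Algebra Appl.*, vol. 502, 2016.

[11] S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J. B. Lasserre, "Semi-algebraic approximation using Christoffel–Darboux kernel," *Constr. Approx.*, vol. 54, 2021.

[12] G. Dhaene and M. Weidner, "Approximate functional differencing," arXiv:2301.13736.

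[13] D. Coman, N. Levenberg, and E. A. Poletsky, "Quasianalyticity and pluripolarity," *J. Amer. Math. Soc.*, vol. 18, 2005.

[14] O. Eroshkin, "Pluripolarity of manifolds," arXiv preprint.

[15] K. Diederich and J. E. Fornæss, "A smooth curve in $\mathbb C^2$ which is not a pluripolar set," *Duke Math. J.*, vol. 49, 1982.

[16] E. Bombieri, "Algebraic values of meromorphic maps," *Invent. Math.*, vol. 10, 1970.

[17] J.-P. Demailly, "Regularization of closed positive currents and intersection theory," *J. Algebraic Geom.*, vol. 1, 1992.

[18] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[19] T. Tao, "The logarithmically averaged Chowla and Elliott conjectures for two-point correlations," *Forum Math. Pi*, vol. 4, 2016.

[20] T. Ohsawa and K. Takegoshi, "On the extension of $L^2$ holomorphic functions," *Math. Z.*, vol. 195, 1987.

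[21] S. Vessella, "A continuous dependence result in the analytic continuation problem," *Forum Math.*, vol. 11, 1999.

[22] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.

[23] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
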